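# Truthful Budget Aggregation Has a Linear Integrality Gap with Three Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmidt-Kraepelin, Suksompong, and Utke showed how to turn a moving-phantom mechanism for budget aggregation into a truthful mechanism with integral output. The rounding error of their construction does not grow with the number $b$ of budget units. We prove that no such construction exists for truthful mechanisms in general. With three alternatives, a truthful fractional mechanism can give each alternative, on every profile, at least the share of the voters who support only that alternative. In contrast, for $m\ge3$ alternatives, $b\ge 30m$, and sufficiently many voters, every deterministic truthful integral mechanism misses this guarantee by $\Omega(b/m)$ units. With three alternatives, a constant fraction of the budget is therefore lost however fine the units are. The lower bound needs no further axioms, and it holds even if only one alternative must receive an integral amount. For anonymous mechanisms, $O(b)$ voters suffice.

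## 1 Introduction

Suppose that you have asked the residents of your city how its budget should be split among parks, roads, and schools. You have found a way of combining their answers that treats minorities fairly and gives nobody a reason to lie. The treasurer then tells you that money can only be assigned in whole units. Since the units are tiny compared to the budget, you expect that a slight adjustment of your procedure will do. Is this expectation justified?

For the best-known truthful mechanisms in *budget aggregation*, it is. Schmidt-Kraepelin et al. [2025] adapted the *moving-phantom mechanisms* of Freeman et al. [2021] to integral votes and allocations. Their construction preserves truthfulness and changes each amount by at most $m$ units, where $m$ is the number of alternatives. They also proved that truthful integral mechanisms cannot provide *justified representation* (JR) together with anonymity, or its strengthening *EJR+* together with range-respect. Both proofs use four alternatives and a budget of three units.

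These results leave open whether indivisibility still matters when the number $b$ of units is large. One might hope that every truthful fractional mechanism has a truthful integral counterpart with error $o(b)$, so that its guarantees carry over approximately. We show that this fails already for three alternatives.

### 1.1 Our Contributions

If a fraction $\alpha$ of the voters want to spend everything on one alternative, then that alternative has a natural claim to $\alpha b$ units. The *shortfall* of a mechanism is the largest amount by which it ever misses such a claim. Integrality alone causes a shortfall of less than one unit.

**Fractional Mechanisms.** As a benchmark, we describe a mechanism for three alternatives, called Cyclic, that is truthful and has no shortfall (Theorem 1). It is also anonymous and range-respecting, and it provides a fractional version of EJR+.

**Integral Mechanisms.** Our main result (Theorem 2) is the following. For $m\ge3$, $b\ge30m$, and sufficiently many voters, every deterministic truthful integral mechanism has a shortfall exceeding $b/(20000m)$.

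For fixed $m$, this is tight up to a constant factor, since no shortfall exceeds $b$. For anonymous mechanisms, the bound applies whenever the number of voters is at least $10^5b$, and for $m=3$ this threshold is also tight up to a constant factor. Consequently, in large electorates no truthful integral mechanism stays within $o(b)$ of Cyclic.

The result is asymptotic, and we have not optimized the constants. It goes beyond ordinary rounding error once $b\ge20000m$. In that range, it shows that truthfulness alone rules out EJR+ for large electorates.

**Approval-Based Apportionment.** The same argument applies when $b$ seats are distributed among parties using approval ballots. With three or more parties and sufficiently many voters, every deterministic truthful rule has a shortfall exceeding $b/4000$ (Corollary 2).

### 1.2 Related Work

Peters [2018] proved that proportionality and truthfulness conflict in approval-based committee voting, assuming a weak efficiency axiom. Apart from the work of Schmidt-Kraepelin et al. [2025], the result closest to ours is due to Delemazure et al. [2023], in the apportionment model of Brill et al. [2024]. They showed by computer that no anonymous truthful rule always gives each party the lower quota of its exclusive supporters. Their theorem requires at least four parties, $b\ge3$ seats, and a number of voters divisible by $2b$, and it establishes a violation by one seat. Our bound covers three parties, does not need anonymity, and grows linearly in $b$. It does not replace these earlier theorems for small budgets or electorates.

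In the fractional setting, de Berg et al. [2024] found truthful mechanisms that are not moving-phantom mechanisms. Cembrano et al. [2026] studied *decomposable* allocations, in which each voter spends her share on alternatives that she does not consider overfunded. They showed that decomposability is incompatible with truthfulness and neutrality. They also showed that a truthful rule of Bei et al. for two voters and three alternatives is decomposable. Cyclic builds on this notion: it selects a decomposable allocation in a non-neutral way.

Our proof distinguishes voters who decide between two outcomes from voters who choose among three. This is reminiscent of the *duple* and *unilateral* schemes of Gibbard [1977]. To remove anonymity, we use the principle that monotone events without influential coordinates have sharp thresholds [Russo, 1982; Kahn et al., 1988]. Kalai [2004] applied this principle in social choice.

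## 2 Model and Preliminaries

We use the model of Schmidt-Kraepelin et al. [2025]. Write $[z]=\{1,\dots,z\}$, and let $e_j$ be the $j$th unit vector. There are $n$ voters, $m$ alternatives, and a budget $b\in\mathbb N$. The fractional and integral *allocations* are
$$S^m_b=\Big\{a\in\mathbb R^m_{\ge0}:\sum_j a_j=b\Big\}\quad\text{and}\quad I^m_b=S^m_b\cap\mathbb Z^m.$$
Each voter $i$ submits an allocation $p_i$ as her *vote*, and $P=(p_1,\dots,p_n)$ is the *profile*. Her disutility for an allocation $a$ is
$$\|p_i-a\|_1=2b-2\sum_j\min(p_{i,j},a_j).$$
We call the last sum her *overlap* with $a$.

**Mechanisms.** For given $n,m,b$, a *fractional mechanism* is a map $\mathcal A:(S^m_b)^n\to S^m_b$, and an *integral mechanism* is a map $\mathcal A:(I^m_b)^n\to I^m_b$. In particular, mechanisms are deterministic. A mechanism is

- *truthful* if no voter can ever lower her disutility by submitting a different vote;
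- *anonymous* if its output does not depend on the order of the votes;
- *range-respecting* if $\min_i p_{i,j}\le\mathcal A(P)_j\le\max_i p_{i,j}$ for all $P$ and $j$.

**Shortfall.** Let $n_j(P)$ be the number of voters who are *single-minded* on $j$, that is, who vote $be_j$. The *shortfall* of $\mathcal A$ is
$$\max_{P,\,j}\Big(b\cdot\frac{n_j(P)}n-\mathcal A(P)_j\Big).$$

**EJR+ [Brill and Peters, 2023].** Say that a nonempty group $N'$ of voters has a *common demand* at $a$ if there is an alternative $j$ with $p_{i,j}>a_j$ for all $i\in N'$. An integral allocation provides *EJR+* if each such group has a member with overlap at least $\lfloor b|N'|/n\rfloor$. Omitting the floor defines *fractional EJR+*. A mechanism provides these properties if all its outputs do.

Applying the definitions to the voters who are single-minded on $j$ shows that EJR+ implies a shortfall below $1$, and that fractional EJR+ implies shortfall $0$.

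### 2.1 Discretizing Moving-Phantom Mechanisms

A moving-phantom mechanism is given by continuous non-decreasing functions $f_0,\dots,f_n$ of time, which start at $0$ and take values in $[0,b]$. On each alternative, it takes the median of the $n$ votes and the $n+1$ phantom positions $f_k(t)$. It returns these medians at a time when they sum to $b$.

In an *integral* moving-phantom mechanism, each alternative has its own $n+1$ phantoms, and the phantoms rise from $0$ in unit steps, one phantom at a time. Every such mechanism is truthful [Schmidt-Kraepelin et al., 2025, Theorem 2]. Their rounding procedure has the following guarantee, which we verify in Appendix A.

**Proposition 1.** *For every moving-phantom mechanism $\mathcal A$, there is a truthful integral mechanism $\mathcal B$ with $\|\mathcal A(P)-\mathcal B(P)\|_\infty\le m$ on every integral profile $P$.*

## 3 Fractional Mechanisms: Truthfulness without Shortfall

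In this section $m=3$, and alternatives are indexed modulo $3$. For a vote $p$ and an allocation $x$, let
$$C(p,x)=\{j: p_j\ge x_j\text{ and }p_{j+1}\le x_{j+1}\}.$$
This set is nonempty. If $p=x$, it contains every alternative. Otherwise, going around the cycle, some index with $p_j\ge x_j$ is followed by one with $p_{j+1}<x_{j+1}$.

**Cyclic.** Call $x$ *stable* for $P$ if each voter $i$ can distribute an amount of $b/n$ over $C(p_i,x)$ so that the contributions to each alternative $j$ sum to $x_j$. The mechanism Cyclic returns the stable allocation.

**Theorem 1.** *For $m=3$, every profile has exactly one stable allocation. Cyclic is anonymous, truthful, and range-respecting, and it provides fractional EJR+. If $n$ divides $b$, it maps integral profiles to integral allocations.*

*Proof.* **Existence.** Consider the correspondence
$$x\mapsto\sum_i\frac bn\operatorname{conv}\{e_j:j\in C(p_i,x)\}$$
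on $S^3_b$. It has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which is a stable allocation.

**Uniqueness.** We use the following observation.

(∗) *If $y_j>x_j$ and $y_{j+1}<x_{j+1}$, then $j\in C(p,y)$ implies $C(p,x)=\{j\}$.*

Indeed, $p_j\ge y_j>x_j$ excludes $j-1$ from $C(p,x)$, and $p_{j+1}\le y_{j+1}<x_{j+1}$ excludes $j+1$. Thus a voter with vote $p$ contributes at least as much to $j$ at $x$ as at $y$.

Suppose that $x\ne y$ are both stable for $P$. Then $y-x$ has a positive and a negative entry, and any two of the three indices are consecutive. After possibly swapping $x$ and $y$, (∗) therefore applies to some $j$. Summing over the voters gives $x_j\ge y_j$, a contradiction. Anonymity follows from uniqueness.

**Truthfulness.** Suppose that voter $i$, with true vote $p$, changes the outcome from $x$ to $y\neq x$ by misreporting. Let $\Delta=y-x$.

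Assume first that $\Delta_j<0<\Delta_{j+1}$ for some $j$. By (∗) with $x$ and $y$ exchanged, the other voters contribute at least as much to $j$ at $y$ as at $x$. Since $x_j>y_j$, voter $i$ contributes to $j$ at $x$. Hence $p_j\ge x_j$ and $p_{j+1}\le x_{j+1}$. Her disutility on these two alternatives grows by $|\Delta_j|+|\Delta_{j+1}|\ge|\Delta_{j+2}|$, so she does not gain.

Otherwise, there is a $j$ with $\Delta_j>0>\Delta_{j+1}$ and $\Delta_{j+2}=0$. By (∗), voter $i$ contributes more to $j$ at $y$ than at $x$. At $x$, she therefore contributes to $j+1$ or to $j-1$, so $p_{j+1}\ge x_{j+1}$ or $p_j\le x_j$. One of the two changed coordinates thus moves away from her vote by $\Delta_j$, and the other moves towards it by at most $\Delta_j$.

**Fractional EJR+.** Let $x$ be stable, and suppose that $p_{i,j}>x_j$ for all $i\in N'$. These voters contribute only to $j$ and $j+1$. If none of them contributes to $j+1$, each has overlap at least $x_j\ge b|N'|/n$. If one of them does, her overlap is at least $x_j+x_{j+1}\ge b|N'|/n$.

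**Range-respect.** If $x_j>0$, then some voter contributes to $j$ and hence votes at least $x_j$ on it. If all voters voted more than $x_j$ on $j$, fractional EJR+ would give one of them overlap $b$. Her vote would then equal $x$, a contradiction.

**Integrality.** Suppose that $n$ divides $b$ and that the votes are integral but $x$ is not. Then two coordinates $x_j$ and $x_{j+1}$ are non-integral. Every voter contributing to $j$ has $p_{i,j}>x_j$ and $p_{i,j+1}<x_{j+1}$, so she contributes only to $j$. Hence $x_j$ is a multiple of the integer $b/n$, a contradiction. ∎

## 4 Integral Mechanisms: A Linear Shortfall

By Theorem 1, integrality is harmless for three alternatives if each voter can be given the same whole number of units. Our main result concerns electorates with many more voters than units.

**Theorem 2.** *Let $m\ge3$ and $b\ge30m$. There is a number $n_0(m,b)$ such that every truthful integral mechanism $\mathcal A$ for $n$ voters has a shortfall exceeding $b/(20000m)$, provided that*

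1. *$\mathcal A$ is anonymous and $n\ge10^5b$, or*
2. *$n\ge n_0(m,b)$.*

*The same holds for every truthful map $\mathcal A:(I^m_b)^n\to S^m_b$ that always assigns an integral amount to alternative $1$.*

For $m=3$, the first condition cannot be weakened to $n\ge b$, as Cyclic is integral when $n=b$.

The assumption $m\ge3$ is also needed. Schmidt-Kraepelin et al. [2025, Theorems 2 and 3] give a truthful integral mechanism that rounds each average up or down whenever all voters are single-minded. For $m=2$, switching a voter to $be_2$ cannot raise the amount of alternative $1$, and vice versa. That mechanism therefore has a shortfall below $1$.

### 4.1 Reduction to Three Blocks

We group the alternatives into three blocks and use only six kinds of votes. For $j\in[3]$, a voter of type $+j$ wants block $j$ to receive as much as possible, and a voter of type $-j$ wants it to receive as little as possible.

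**Three-Block Rules.** A *three-block rule* $R$ for $N$ voters maps each assignment of these six types to the voters to a vector in $\mathbb R^3$ with sum $N$. Negative entries are allowed. The rule is *truthful* if, for all $j$ and all types of the others, a voter maximizes $R_j$ by reporting $+j$ and minimizes $R_j$ by reporting $-j$. Its *shortfall* is the maximum of $s_j-R_j$ over all assignments and all $j$, where $s_j$ is the number of voters of type $+j$.

**Theorem 3.** *For each $k\in\mathbb N$, there is a number $N_0(k)$ with the following property. Let $R$ be a truthful three-block rule for $N$ voters such that $R_1$ takes at most $k$ values.*

1. *If $R$ is anonymous and $N\ge40000k$, its shortfall exceeds $N/2500$.*
2. *If $N\ge N_0(k)$, its shortfall exceeds $N/4000$.*

We first show that this implies the main result.

*Proof of Theorem 2.* We may assume $n\ge10^5b$ in both cases. Suppose that $\mathcal A$ has shortfall at most $D=b/(20000m)$.

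For each $j\in[3]$, fix $n'=\lceil(1-\frac1{4m})\frac n3\rceil$ *background voters* who vote $be_j$. The other $N=n-3n'$ voters are *active*. Since $n\ge 60m$, we have $\frac n{5m}\le N\le\frac n{4m}$. Put
$$\beta=\frac{bn'}n\le\frac b3\qquad\text{and}\qquad d=\Big\lfloor\frac b{3m}\Big\rfloor.$$
As $b\ge30m$, we have $d\ge10$ and $0.3\,b/m\le d\le b/(2m)-1$.

Whatever the active voters report, each of the first three alternatives receives at least $\beta-D$. The budget left after these amounts is $bN/n+3D\le d$. Every resulting allocation $a$ therefore satisfies
$$\beta-D\le a_j\le\beta-D+d\quad(j\le3),\qquad a_j\le d\quad(j>3).\tag{1}$$

Define the blocks $B_1=\{1\}$, $B_2=\{2\}$, and $B_3=\{3,\dots,m\}$. For each set $L$ that is a block or a union of two blocks, fix an integral vote $p^L$ supported on $L$. Choose it to give at least $\lceil\beta\rceil+d$ to each alternative in $L\cap[3]$ and at least $d$ to each other alternative in $L$. This is possible because these requirements sum to at most
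$$2(b/3+1)+(m-1)d\le 2b/3+md\le b.$$
By (1), the overlap of $p^L$ with any resulting allocation $a$ is exactly $a(L):=\sum_{j\in L}a_j$.

Let an active voter of type $+j$ vote $p^{B_j}$, and let one of type $-j$ vote $p^{[m]\setminus B_j}$. If $\mathcal A$ returns $a$, set
$$R_j=\frac nb\big(a(B_j)-\beta\big).$$
These numbers sum to $N$, and the three-block rule $R$ is truthful because $\mathcal A$ is. It is anonymous if $\mathcal A$ is. By (1) and the integrality of $a_1$, the coordinate $R_1$ takes at most $k=d+1$ values.

To bound the shortfall of $R$, fix $j\in[3]$ and change the votes of the $s_j$ voters of type $+j$ to $be_j$, one at a time. By truthfulness, no change increases the amount of block $B_j$. At the end, alternative $j$ receives at least $\beta+bs_j/n-D$. Hence the original outcome satisfies
$$R_j\ge s_j-\frac nbD\ge s_j-\frac N{4000}.$$

Finally, $N\ge n/(5m)\ge20000\,b/m\ge40000k$. This contradicts Theorem 3 if $\mathcal A$ is anonymous or if $n\ge5mN_0(k)$. ∎

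### 4.2 Anonymous Rules

We begin with the idea of the proof. Fix the types of all voters but one. For each block, add the largest and the smallest amount that the remaining voter can induce, and then sum over the blocks. If she can direct her own share to any block, as under Cyclic, the total is $2N+1$. If she only decides between two outcomes, the total is $2N$. We show that discreteness prevents the average total from being much above $2N$, whereas a small shortfall requires it to be noticeably larger.

Throughout this subsection, suppose that $R$ violates the first part of Theorem 3. Thus $R$ is anonymous and truthful, $R_1$ takes at most $k\le N/40000$ values, and the shortfall is at most $E=N/2500$.

For $v\in\mathbb Z^3_{\ge0}$, let $|v|=v_1+v_2+v_3$. Write $R(s,\theta)$ for the outcome when $s_j$ voters have type $+j$ and $\theta_j$ voters have type $-j$, so that $|s|+|\theta|=N$. Let
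$$H_\theta=\{h\in\mathbb Z^3_{\ge0}:|h|=N-1-|\theta|\}.$$
For $h\in H_\theta$, the pair $(h,\theta)$ describes the types of all voters but one. We use the constants $\kappa=0.011$ and $\eta=0.028$.

**Lemma 1.** *If $|\theta|\le N/80$, then*
$$\frac1{|H_\theta|}\sum_{h\in H_\theta}\sum_{j=1}^3\big(R_j(h+e_j,\theta)+R_j(h,\theta+e_j)\big)\le2N+\kappa.$$

*Proof.* Write $y^i(h)=R(h+e_i,\theta)$. By truthfulness, $y^j_j(h)$ is the largest of the three numbers $y^i_j(h)$, $i\in[3]$. Let $c_j(h)=\max_{i\ne j}y^i_j(h)$ be the second largest. Truthfulness also implies that $R_j(h,\theta+e_j)$ is at most the smallest.

The nine numbers $y^i_j(h)$ sum to $3N$. The inner sum in the lemma is therefore at most
$$3N-\sum_jc_j(h)\le2N+q(h),\qquad\text{where }q(h)=\max\Big(0,\;N-\sum_jc_j(h)\Big).$$
It remains to show that the average of $q$ is at most $\kappa$.

Consider the open triangle
$$Z(h)=\Big\{z\in\mathbb R^3:\sum_jz_j=N\text{ and }z_j>c_j(h)\text{ for all }j\Big\},$$
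which is nonempty exactly when $q(h)>0$. For $z\in Z(h)$ and $j\in[3]$, we have
$$c_j(h)<z_j<N-\sum_{l\ne j}c_l(h)\le N-\sum_{l\ne j}y^j_l(h)=y^j_j(h).\tag{2}$$

*The triangles are pairwise disjoint.* Let $h\ne h'$. The vector $h'-h$ has three entries with sum zero, so it has exactly one positive entry or exactly one negative entry. After possibly swapping $h$ and $h'$, its only positive entry is at some index $j$. Choose $i$ with $h'_i<h_i$.

Then $h'+e_i$ is at most $h+e_j$ in both coordinates other than $j$. It therefore arises from $h+e_j$ by switching zero or more voters to type $+j$. Truthfulness gives
$$y^j_j(h)\le y^i_j(h')\le c_j(h').$$
By (2), coordinate $j$ separates $Z(h)$ from $Z(h')$.

Every outcome has all coordinates at least $-E$. Each nonempty $Z(h)$ thus lies in the triangle $\{z:\sum_jz_j=N,\ z_j>-E\text{ for all }j\}$, and it is a copy of that triangle scaled by $q(h)/(N+3E)$. Comparing areas yields
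$$\sum_hq(h)^2\le(N+3E)^2.\tag{3}$$

*Few triangles are nonempty.* If $q(h)>0$, then (2) gives $R_1(h+e_1,\theta)>R_1(h+e_2,\theta)$. For fixed $h_3$, the value of $R_1$ is non-decreasing as voters switch from $+2$ to $+1$, so it increases strictly at most $k-1$ times. There are at most $N$ choices of $h_3$. Hence $q(h)>0$ for at most $kN$ vectors $h$.

By (3) and the Cauchy–Schwarz inequality,
$$\sum_hq(h)\le(N+3E)\sqrt{kN}\le\frac{1.0012\,N^2}{200}.$$
Since $|H_\theta|=\binom{N-|\theta|+1}2\ge\frac12(0.9875N)^2$, the average of $q$ is below $0.011$. ∎

Next, define the *surplus* $r(s,\theta)=R(s,\theta)-s$. Let $G(\theta)$ be its average over all $s\in\mathbb Z^3_{\ge0}$ with $|s|=N-|\theta|$. Every surplus vector has sum $|\theta|$ and entries at least $-E$, so
$$\sum_jG_j(\theta)=|\theta|\qquad\text{and}\qquad G_j(\theta)\ge-E.\tag{4}$$

**Lemma 2.** *If $|\theta|\le N/80$, then*
$$G_i(\theta+e_j)\le G_i(\theta)+1+\eta\qquad\text{for all }i,j\in[3],\tag{5}$$
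*and*
$$\sum_jG_j(\theta+e_j)\le|\theta|-1+3\eta+\kappa.\tag{6}$$

*Proof.* The average of $r(h,\theta+e_j)$ over $h\in H_\theta$ is exactly $G(\theta+e_j)$. Let $A_i$ be the average of $r_i(h+e_i,\theta)$ over $h\in H_\theta$.

Compared with $G_i(\theta)$, the average $A_i$ omits just the vectors $s$ with $s_i=0$. These form a fraction $2/(N-|\theta|+2)$ of all vectors $s$. Since $r_i(s,\theta)\in[-E,|\theta|+2E]$, we get
$$|A_i-G_i(\theta)|\le\frac{2(|\theta|+3E)}{N-|\theta|+2}\le\frac{2(0.0125+0.0012)}{0.9875}<\eta.\tag{7}$$

Truthfulness gives $R_i(h,\theta+e_j)\le R_i(h+e_i,\theta)$, that is, $r_i(h,\theta+e_j)\le r_i(h+e_i,\theta)+1$. Averaging and using (7) proves (5).

Rewriting Lemma 1 in terms of surpluses gives
$$2(N-1-|\theta|)+3+\sum_jA_j+\sum_jG_j(\theta+e_j)\le2N+\kappa.$$
By (4) and (7), we have $\sum_jA_j\ge|\theta|-3\eta$. This proves (6). ∎

*Proof of Theorem 3, part 1.* Choose an odd integer $t\in[N/90,N/80]$, which exists because $N\ge40000$. We estimate in two ways the total surplus of blocks that no voter of negative type opposes:
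$$\Phi=\sum_{|\theta|=t}\;\sum_{i:\,\theta_i=0}G_i(\theta).$$

*Lower bound.* By (4), the sum of $G_i(\theta)$ over all $i$ and all $\theta$ with $|\theta|=t$ is $t\binom{t+2}2$. The terms with $\theta_i\ge1$ are exactly those obtained by summing the left side of (6) over the $\binom{t+1}2$ vectors with sum $t-1$. Hence
$$\Phi\ge t\binom{t+2}2-\binom{t+1}2(t-2+3\eta+\kappa)=\frac{t(t+1)}2\,(4-3\eta-\kappa).\tag{8}$$

*Upper bound.* Since $t$ is odd, each pair $(i,\theta)$ occurring in $\Phi$ can be written uniquely with $\theta=(t-u)e_l+ue_j$, where $\{i,j,l\}=[3]$ and $0\le u\le(t-1)/2$. For fixed $l$ and $u$, there are two such pairs. Applying (5) $u$ times to each, and then (4), gives
$$\begin{aligned}
&G_i\big((t-u)e_l+ue_j\big)+G_j\big((t-u)e_l+ue_i\big)\\
&\qquad\le G_i\big((t-u)e_l\big)+G_j\big((t-u)e_l\big)+2u(1+\eta)\\
&\qquad\le t+E+u(1+2\eta).
\end{aligned}$$
There are three choices of $l$ and $(t+1)/2$ choices of $u$, and the average of $u$ is below $t/4$. Therefore
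$$\Phi\le\frac{t(t+1)}2\Big(3+\frac{3E}t+\frac34(1+2\eta)\Big).\tag{9}$$

Combining (8) and (9), we obtain
$$\frac14\le\frac{3E}t+\frac92\eta+\kappa\le0.108+0.126+0.011=0.245,$$
a contradiction. ∎

### 4.3 Removing Anonymity

Without anonymity, a few designated voters could each control a unit of the budget, and the packing argument in Lemma 1 would fail. Averaging over permutations of the voters restores anonymity, but it destroys the discreteness of $R_1$.

We instead fix the types of a bounded number of influential voters and draw the other types at random. With suitable probabilities, $R_1$ becomes almost deterministic, so taking expectations almost preserves its set of values. A limit of the resulting anonymous rules contradicts the first part of Theorem 3. The full proof of the second part is in Appendix B.

### 4.4 Consequences

Combining Theorems 1 and 2 shows that Proposition 1 does not extend to all truthful mechanisms.

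**Corollary 1.** *Let $m=3$ and $b\ge90$, and let $\mathcal B$ be a truthful integral mechanism satisfying condition 1 or 2 of Theorem 2. On some integral profile, $\mathcal B$ gives some alternative more than $b/60000$ units less than Cyclic does.*

Determinism is essential here. One can round each coordinate of Cyclic up or down at random while preserving the total and all expectations [Grimmett, 2004]. Since $x\mapsto|p-x|$ is affine between consecutive integers for integral $p$, this also preserves the expected disutility of every integral vote. The resulting lottery is truthful in expectation and always has a shortfall below $1$.

**Connection to Approval-Based Apportionment.** In this setting, each voter approves a nonempty set of the $m$ parties, and a rule distributes $b$ seats among the parties. The rule is truthful if no voter can increase the total number of seats of her approved parties by misreporting.

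**Corollary 2.** *Consider a deterministic truthful rule for $m\ge3$ parties and $b$ seats. Suppose that $n\ge N_0(b+1)$, or that the rule is anonymous and $n\ge40000(b+1)$. Then on some profile, some party $j$ receives fewer than $bn_j/n-b/4000$ seats, where $n_j$ is the number of voters who approve only $j$.*

*Proof.* Use the blocks $B_1,B_2,B_3$ from the proof of Theorem 2. Let type $+j$ approve $B_j$, let type $-j$ approve its complement, and let $R_j$ be $n/b$ times the number of seats of $B_j$. This is a truthful three-block rule for $n$ voters, it inherits anonymity, and $R_1$ takes at most $b+1$ values.

By Theorem 3, on some profile some block $B_j$ receives fewer than $bs_j/n-b/4000$ seats. Change the ballots of the voters of type $+j$ to $\{j\}$, one at a time. By truthfulness, no change increases the number of seats of $B_j$, so the final profile is as claimed. ∎

If seats were divisible, splitting each voter's share equally among her approved parties would be truthful and have no shortfall. In this setting, the linear gap thus holds for every $m\ge3$.

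## 5 Conclusion and Future Work

We have shown that the discretization of moving-phantom mechanisms cannot be extended to all truthful mechanisms, even with error $o(b)$. With three alternatives, a divisible budget admits truthfulness together with fractional EJR+. In large electorates, requiring a single amount to be integral forces every deterministic truthful mechanism to miss a much weaker guarantee by a constant fraction of the budget.

Several quantitative questions remain. The optimal constant for three alternatives is unknown, as is whether the factor $1/m$ in Theorem 2 can be removed. Our argument for non-anonymous mechanisms gives no explicit bound on the number of voters, and it would be interesting to know whether $O(b)$ voters suffice there too. Finally, for budget aggregation with $m\ge4$ we have proved only the lower bound. We have not determined how much of that shortfall is already unavoidable for fractional mechanisms.

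## A Missing Proof from Section 2

*Proof of Proposition 1.* Extend the time interval so that all phantoms eventually reach $b$. This does not change $\mathcal A$. Following Schmidt-Kraepelin et al. [2025], let the $k$th integral phantom of each alternative follow $\lfloor f_k(t)\rfloor$, with simultaneous steps carried out one after another. The resulting mechanism $\mathcal B$ is an integral moving-phantom mechanism and hence truthful.

Let $a=\mathcal B(P)$ and $x=\mathcal A(P)$. When $\mathcal B$ stops, there is a time $t$ such that, for every $k$, the $k$th phantom of each alternative lies in $[f_k(t)-1,f_k(t)]$. Let $y$ be the vector of fractional medians at time $t$. Then $y_j-1\le a_j\le y_j$ for all $j$, so $b\le\sum_jy_j\le b+m$.

The medians are non-decreasing in time, so $x$ and $y$ are comparable coordinatewise. As $x$ sums to $b$, it follows that $0\le y_j-x_j\le m$. Thus $-1\le a_j-x_j\le m$ for all $j$. ∎

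## B Missing Proofs from Section 4

Given an event determined by finitely many random variables, call a variable *pivotal* if, with the others held at their realized values, its value can affect whether the event occurs. We use the following consequence of the theorem of Kahn et al. [1988], in its version for general product spaces [O'Donnell, 2014, Section 10.3]. The influences in that version are at most the pivotal probabilities used here.

**Theorem 4 (Kahn–Kalai–Linial).** *For all $\delta,\xi\in(0,\frac12)$ and $I>0$, there is $\gamma=\gamma(\delta,\xi,I)>0$ with the following property. Consider finitely many independent, identically distributed variables on a finite set, where each value has probability at least $\delta$. Suppose that an event has probability in $[\xi,1-\xi]$ and that the expected number of pivotal variables is at most $I$. Then some variable is pivotal with probability at least $\gamma$.*

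Fix $k$, and put $M=40000k$ and $\delta=10^{-5}$. Let $R$ be a truthful three-block rule for $N$ voters such that $R_1$ takes at most $k$ values.

A *histogram* $g$ assigns a nonnegative integer $g_\tau$ to each of the six types $\tau$, with sum $M$. For $\lambda\in[0,1]$, define a probability distribution on types by
$$\pi_{g,\lambda}(\tau)=(1-7\delta)\frac{g_\tau}M+\delta+\begin{cases}\delta\lambda&\text{if }\tau=+1,\\ \delta(1-\lambda)&\text{if }\tau=-1,\\0&\text{otherwise.}\end{cases}$$
For $W\subseteq[N]$, let $X(W,g,\lambda)$ be the random assignment in which the voters in $W$ have type $+1$ and all other types are drawn independently from $\pi_{g,\lambda}$. For each value $v$ of $R_1$, put
$$\varphi^W_{g,v}(\lambda)=\Pr\big[R_1(X(W,g,\lambda))\ge v\big].$$

**Lemma 3.** *For every $\xi\in(0,\frac14)$, there is a number $w$, depending only on $\xi$ and $k$, with the following property. For some $W$ with $|W|\le w$ and some $\lambda\in[0,1]$, none of the probabilities $\varphi^W_{g,v}(\lambda)$ lies in $(2\xi,1-2\xi)$.*

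*Proof.* By truthfulness, a voter is pivotal for the event $R_1\ge v$ exactly if the event holds when she reports $+1$ and fails when she reports $-1$. This has two consequences.

(a) The function $\varphi^W_{g,v}$ is a non-decreasing polynomial. By the product rule, its derivative is $\delta$ times the expected number of pivotal voters outside $W$.

(b) Adding a voter $i\notin W$ to $W$ raises each $\varphi^W_{g,v}(\lambda)$ by at least $\delta$ times the probability that $i$ is pivotal. This is because she previously had type $-1$ with probability at least $\delta$. In particular, none of these values decreases.

There are at most $J=k\binom{M+5}5$ pairs $(g,v)$. Let $\gamma=\gamma(\delta,\xi,J/\delta)$, and choose an integer $K$ with $J/K\le\min(\xi,\delta\gamma/2)$. Define the potential
$$\Psi(W)=\sum_{g,v}\sum_{\ell=1}^K\varphi^W_{g,v}(\ell/K)\in[0,JK].$$

Start with $W=\emptyset$ and repeat the following step. The sum $\sum_{g,v}\varphi^W_{g,v}$ increases by at most $J$ on $[0,1]$. Hence there is a $\lambda\in\{1/K,\dots,K/K\}$ such that every $\varphi^W_{g,v}$ increases by at most $J/K$ on $[\lambda-1/K,\lambda]$. If $W$ and $\lambda$ have the desired property, stop.

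Otherwise, take $(g,v)$ with $\varphi^W_{g,v}(\lambda)\in(2\xi,1-2\xi)$. By the mean value theorem, this function has derivative at most $J$ at some $\lambda'\in[\lambda-1/K,\lambda]$. Its value at $\lambda'$ lies in $[\xi,1-\xi]$. By (a) and Theorem 4, some voter $i\notin W$ is pivotal with probability at least $\gamma$ at $\lambda'$. By monotonicity and (b),
$$\varphi^{W\cup\{i\}}_{g,v}(\lambda)\ge\varphi^{W\cup\{i\}}_{g,v}(\lambda')\ge\varphi^W_{g,v}(\lambda')+\delta\gamma\ge\varphi^W_{g,v}(\lambda)+\frac{\delta\gamma}2.$$
Add $i$ to $W$. No term of $\Psi$ decreases, so $\Psi$ grows by at least $\delta\gamma/2$. The process therefore stops with $|W|\le w:=2JK/(\delta\gamma)$. ∎

*Proof of Theorem 3, part 2.* Suppose that for arbitrarily large $N$, there is a truthful three-block rule with shortfall at most $N/4000$ whose first coordinate takes at most $k$ values.

Fix $\xi\in(0,\frac14)$, and let $w$ be as in Lemma 3. Choose such a rule $R$ with $N\ge w/\delta$, and take $W$ and $\lambda$ from the lemma. Define an anonymous three-block rule for $M$ voters by
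$$F(g)=\frac MN\,\mathbb E\big[R(X(W,g,\lambda))\big].$$

*The rule $F$ is truthful.* Changing one of the $M$ voters from type $\tau$ to $+j$ moves probability from $\tau$ to $+j$ in $\pi_{g,\lambda}$. We can couple the two random assignments so that each of the $N$ voters either keeps her type or switches to $+j$. Thus $F_j$ does not decrease. In the same way, a change to $-j$ does not increase $F_j$.

*Its shortfall is at most $M/2500$.* The expected number of voters of type $+j$ in $X(W,g,\lambda)$ is at least $(1-\delta)N(1-7\delta)g_{+j}/M$. Hence
$$F_j(g)\ge g_{+j}-8\delta M-\frac M{4000}\ge g_{+j}-\frac M{2500}.$$

*Its first coordinate is close to one of at most $k$ numbers.* Fix $g$, and let $v$ be the largest value of $R_1$ with $\varphi^W_{g,v}(\lambda)\ge1-2\xi$. Such a value exists because the smallest value gives probability $1$. By Lemma 3, $R_1$ exceeds $v$ with probability at most $2\xi$, so it equals $v$ with probability at least $1-4\xi$. All coordinates of $R$ lie in $[-N/4000,\,N+N/2000]$, an interval of length below $2N$. Therefore
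$$\Big|F_1(g)-\frac MNv\Big|\le8\xi M.$$

Now let $\xi\to0$, choosing $N$, $R$, $W$, and $\lambda$ anew each time. The number of histograms is fixed, and both the rules $F$ and the at most $k$ numbers $Mv/N$ stay bounded. Along a subsequence, all of them converge. The limit of the rules $F$ is an anonymous, truthful three-block rule for $M=40000k$ voters. Its shortfall is at most $M/2500$, and its first coordinate takes at most $k$ values. This contradicts the first part of Theorem 3. ∎
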